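# A Direct Proof of the Gaussian Limit for Oja's Subspace Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short self-contained derivation of the asymptotic distribution, found by Delmas and Cardoso, of the projection matrix estimated by the Subspace Network Learning (SNL) algorithm with constant learning rate. We work in coordinates in which Oja's learning equation is exactly linear and diagonal. One summation by parts, used twice, then shows that the estimation error is to first order an exponentially weighted sum of products of Gaussian variables. No general theorem of stochastic approximation is needed. The same argument covers the SNL and smoothed SNL algorithms, with independent or correlated patterns. Boundedness of the iterates is proved rather than assumed, up to an exponentially large number of iterations, and an example shows that such a limitation is necessary.

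## 1 Introduction

The SNL algorithm [1] is a standard neural rule for estimating the dominant subspace of a covariance matrix. With a constant learning rate $\gamma$, its weight matrix $\mathbf W_k$ keeps fluctuating, and its accuracy is measured by the distance from $\mathbf P_k=\mathbf W_k\mathbf W_k^T$ to the projector $\mathbf P_*$ onto that subspace. Delmas and Cardoso [2] found that $\gamma^{-1/2}(\mathbf P_k-\mathbf P_*)$ is asymptotically Gaussian and computed its covariance, for this algorithm and for a smoothed version. They parameterize the manifold of symmetric matrices of fixed rank by perturbation theory and solve a Lyapunov equation in each case. The limit itself comes from a general theorem of Benveniste, Métivier and Priouret [3], under a stability hypothesis which they assume.

Other routes to such limits are known. General constant-rate algorithms have been treated by weak convergence to a diffusion [4] and, for contractive algorithms with additive noise, by Stein's method and Poisson equations [5]. The variant of Oja's algorithm which is orthonormalized at each step has been treated by diffusion approximation [6], [7], by a Hoeffding decomposition in rank one [8], and by matrix martingale inequalities in any rank [9]. The last work, by Xu and Li, is the closest to ours: it obtains the analogue of our representation (3.7) for independent patterns, with bounds valid in high dimension. The SNL iterates, however, are not orthonormal, and smoothing or correlation destroys the martingale structure.

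Our purpose is to prove the result of [2] without any of this machinery. We use only Taylor's formula, Markov's inequality, Gaussian moments and the basic facts on convergence in distribution. Several ideas are borrowed. The tangent matrix $\mathbf T$ below is classical and is used in [7], [9]. The explicit integrability of Oja's equation is known from [10]. Measuring the noise by its sums over short windows goes back to Kushner and Clark [11], and representations of an algorithm as a weighted sum of its disturbances are found in [12]. The simplification comes from two additions: a companion coordinate $\mathbf F$ which absorbs the lack of orthonormality, and a deterministic linearization for which the dependence between patterns is irrelevant.

Section 2 puts the two algorithms in a common form and introduces the coordinates. Section 3 states and proves the theorem. Section 4, which is not needed for the proof, explains the restriction on the number of iterations. The three lemmas are proved in the Appendix.

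As for notation, $\|\cdot\|$ is the Euclidean or Frobenius norm. The positive constants $c,C$ and those implied by $O(\cdot)$ may depend on the law of the patterns, on $r$, on the smoothing parameter and on the initial condition. They never depend on $\gamma$, on the window size $h$ or on a time index. The rate $\gamma$ is always small, and "w.h.p." means with probability tending to 1 as $\gamma\to0$.

## 2 The algorithms and their mean trajectory

### 2.1 A common form for the SNL and smoothed SNL algorithms

The patterns $\mathbf x_k\in\mathbb R^n$ form a zero mean stationary Gaussian sequence, with covariances $\mathbf K_p=\mathrm E(\mathbf x_p\mathbf x_0^T)$. We assume $\sum_p\|\mathbf K_p\|^2<\infty$, which is exactly the condition for the series [2, (4.5)] defining the limiting covariance to converge. We put $\theta=1$ if $\sum_p\|\mathbf K_p\|<\infty$, as for independent or ARMA patterns, and $\theta=1/2$ otherwise.

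The matrix $\mathbf R_x=\mathbf K_0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n\ge0$. We work in an orthonormal basis $\mathbf v_1,\dots,\mathbf v_n$ of corresponding eigenvectors and split matrices into blocks of sizes $r$ and $n-r$. Thus $\mathbf R_x$ is diagonal and $\mathbf P_*=\mathrm{Diag}(\mathbf I_r,\mathbf O)$.

Both algorithms update an $n\times r$ matrix by

$$\mathbf W_{k+1}=\mathbf W_k+\gamma\,\phi(\mathbf W_k,\mathbf M_k),\qquad \phi(\mathbf W,\mathbf M)=(\mathbf I-\mathbf W\mathbf W^T)\mathbf M\mathbf W. \tag{2.1}$$

The SNL algorithm takes $\mathbf M_k=\mathbf x_k\mathbf x_k^T$. The smoothed algorithm takes $\mathbf M_{k+1}=\mathbf M_k+\alpha\gamma(\mathbf x_k\mathbf x_k^T-\mathbf M_k)$, with $\alpha>0$ and a symmetric initial value $\mathbf M_0=\mathbf R_0$. In both cases

$$\mathrm E\mathbf M_k=\mathbf R_x+(1-\alpha\gamma)^k(\mathbf R_0-\mathbf R_x),\qquad \mathbf M_k-\mathrm E\mathbf M_k=\sum_{l=0}^k a_l(\mathbf x_{k-l}\mathbf x_{k-l}^T-\mathbf R_x), \tag{2.2}$$

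where $a_l\ge0$ and $\sum_{l\ge0}a_l=1$. For the smoothed algorithm, $a_l=\alpha\gamma(1-\alpha\gamma)^{l-1}1_{l\ge1}$. For the SNL algorithm, $a_l=1_{l=0}$, and by convention $\mathbf R_0=\mathbf R_x$ and $\alpha=1$. Since $\mathbf M_k$ is positive semidefinite up to a bounded term,

$$\|\mathbf M_k\|\le \mathrm{Tr}\,\mathbf M_k+C. \tag{2.3}$$

The mean trajectory is the solution of

$$\dot{\mathbf W}(t)=\phi(\mathbf W(t),\mathbf R(t)),\qquad \mathbf W(0)=\mathbf W_0,\qquad \mathbf R(t)=\mathbf R_x+e^{-\alpha t}(\mathbf R_0-\mathbf R_x). \tag{2.4}$$

We call the initial condition *admissible* if $\mathbf W(t)\mathbf W(t)^T\to\mathbf P_*$ as $t\to\infty$. This is the attraction property on which [2] relies. It cannot hold for every $\mathbf W_0$, since any orthonormal basis of an $r$-dimensional invariant subspace is an equilibrium of Oja's equation.

### 2.2 Connection with a linear equation

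For $\mathbf W=\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}$ with $\mathbf A$ invertible, define $z(\mathbf W)=(\mathbf T,\mathbf F)$ by

$$\mathbf T=\mathbf B\mathbf A^{-1},\qquad \mathbf F=\mathbf A^{-T}(\mathbf W^T\mathbf W-\mathbf I)\mathbf A^{-1}=\mathbf I+\mathbf T^T\mathbf T-(\mathbf A\mathbf A^T)^{-1}. \tag{2.5}$$

The rows of $\mathbf T$ are indexed by $j>r$ and its columns by $i\le r$. With $\mathbf P=\mathbf W\mathbf W^T$ we have $\mathbf A\mathbf A^T=\mathbf P_{11}$ and $\mathbf T=\mathbf P_{21}\mathbf P_{11}^{-1}$, so $z\to0$ when $\mathbf P\to\mathbf P_*$. Conversely, for small $z$,

$$\mathbf P=\begin{bmatrix}\mathbf I\\ \mathbf T\end{bmatrix}(\mathbf I+\mathbf T^T\mathbf T-\mathbf F)^{-1}\begin{bmatrix}\mathbf I\\ \mathbf T\end{bmatrix}^T=\mathbf P_*+\begin{bmatrix}\mathbf F&\mathbf T^T\\ \mathbf T&\mathbf O\end{bmatrix}+O(\|z\|^2). \tag{2.6}$$

**Lemma 1** *(a) For symmetric $\mathbf M$, the derivative of $z$ at $\mathbf W$ in the direction $\phi(\mathbf W,\mathbf M)$ is*

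$$g(z,\mathbf M)=(\mathbf M_{21}+\mathbf M_{22}\mathbf T-\mathbf T\mathbf N,\ -\mathbf N^T\mathbf F-\mathbf F\mathbf N),\qquad \mathbf N=\mathbf M_{11}+\mathbf M_{12}\mathbf T.$$

*(b) If $\mathbf R_0$ is diagonal and positive semidefinite, for instance $\mathbf O$, $\mathbf I$ or $\mathbf R_x$, then every $\mathbf W_0$ with invertible upper block is admissible.*

The field $g$ is polynomial in $z$ and linear in $\mathbf M$, and

$$g(z,\mathbf R_x)=-\mathcal Dz,\qquad g(0,\mathbf M)=(\mathbf M_{21},\mathbf O). \tag{2.7}$$

Here $\mathcal D$ multiplies the entry $T_{ji}$ by $d_{ij}=\lambda_i-\lambda_j$ and the entry $F_{ii'}$ by $\lambda_i+\lambda_{i'}$. So $\mathcal D$ is diagonal, with entries at least $\lambda_r-\lambda_{r+1}>0$.

## 3 Asymptotic performance analysis

For $i,i'\le r<j,j'$, put

$$\Gamma_{ij,i'j'}=\sum_{p=-\infty}^{\infty}\big[(\mathbf K_p)_{ii'}(\mathbf K_p)_{jj'}+(\mathbf K_p)_{ij'}(\mathbf K_p)_{ji'}\big]. \tag{3.1}$$

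Let $\alpha_{ij}=1$ for the SNL algorithm and $\alpha_{ij}=\alpha/(\alpha+d_{ij})$ for the smoothed algorithm.

**Theorem** *Fix an admissible initial condition. There are $c_1,c_2>0$ such that, when $\gamma\to0$ and $k=k(\gamma)$ satisfies*

$$c_1\gamma^{-1}\log(1/\gamma)\le k\le\exp(c_2\gamma^{-\theta}), \tag{3.2}$$

*we have*

$$\frac{\mathbf P_k-\mathbf P_*}{\sqrt\gamma}\ \xrightarrow{\ \mathcal L\ }\sum_{i\le r<j}Z_{ij}(\mathbf v_i\mathbf v_j^T+\mathbf v_j\mathbf v_i^T), \tag{3.3}$$

*where the $Z_{ij}$ are jointly Gaussian with zero mean and*

$$\mathrm E(Z_{ij}Z_{i'j'})=\frac{\alpha_{ij}+\alpha_{i'j'}}{2(d_{ij}+d_{i'j'})}\,\Gamma_{ij,i'j'}. \tag{3.4}$$

*If $\mathbf P_0=\mathbf P_*$ and $\mathbf R_0=\mathbf R_x$, the lower bound in (3.2) may be replaced by $\gamma k\to\infty$.*

### 3.1 A short review of Gaussian quadratic forms

An *$h$-window* is an interval $J$ of nonnegative integers with $\gamma|J|\le h$. The probabilistic input is the following lemma. Its two parts are versions of classical results [13], [14], and both follow from one diagonalization.

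**Lemma 2** *(a) For $0<h\le1$ and every $h$-window $J$, the inequality*

$$\Big\|\gamma\sum_{s\in J}(\mathbf M_s-\mathrm E\mathbf M_s)\Big\|\le h^2/2 \tag{3.5}$$

*fails with probability at most $C\exp(-c(h^3/\gamma)^\theta)$.*

*(b) Let $Q=\sum_{0\le l<k}\mathbf x_{k-1-l}^T\mathbf H_l\mathbf x_{k-1-l}$, where $k$ and the deterministic symmetric matrices $\mathbf H_l$ depend on $\gamma$, and $\|\mathbf H_l\|\le C\sqrt\gamma\,e^{-c\gamma l}$. If $\mathrm{Var}\,Q\to v$ as $\gamma\to0$, then $Q-\mathrm EQ$ converges in distribution to $\mathcal N(0,v)$.*

### 3.2 A deterministic linearization

We say that $(\mathbf M_s)$ is *$h$-regular* on $[a,b)$ if

$$\Big\|\gamma\sum_{s\in J}(\mathbf M_s-\mathbf R_x)\Big\|\le h^2\quad\text{for every $h$-window } J\subset[a,b).$$

This holds if these windows satisfy (3.5) and $\|\mathrm E\mathbf M_s-\mathbf R_x\|\le h/2$ on $[a,b)$. Write $z_k=z(\mathbf W_k)$.

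**Lemma 3** *There are $C_0>0$ and $h_0\in(0,1]$, with $C_0h_0\le1/8$, for which the following holds. Let $\sqrt\gamma\le h\le h_0$, let $(\mathbf M_s)$ be $h$-regular on $[a,b)$, and let $\|z_a\|\le1/4$. Then for $a\le k\le b$:*

*(a) $z_k$ is defined and $\|z_k-(\mathbf I-\gamma\mathcal D)^{k-a}z_a\|\le C_0h$;*

*(b) if moreover $\|z_a\|\le(C_0+1)h$, then*

$$z_k=(\mathbf I-\gamma\mathcal D)^{k-a}z_a+\gamma\sum_{s=a}^{k-1}(\mathbf I-\gamma\mathcal D)^{k-1-s}g(0,\mathbf M_s)+O(h^2).$$

Regularity is likely when $h\gg\gamma^{1/3}$, and the remainder $h^2$ is negligible against $\sqrt\gamma$ when $h\ll\gamma^{1/4}$. The proof works because these two requirements are compatible.

### 3.3 Asymptotic distribution of the projection matrix

We now prove the theorem. Take $h=\gamma^{2/7}$, so that $h^3/\gamma=\gamma^{-1/7}$ and $h^2=o(\sqrt\gamma)$. By Lemma 2(a) and a union bound, w.h.p. (3.5) holds for all $h$-windows in any prescribed interval of at most $\gamma^{-2}$ indices.

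#### 3.3.1 Localization of the iterates

By admissibility, we can fix $t_0$ with $\|z(\mathbf W(t_0))\|<1/8$ and $\|\mathbf R(t_0)-\mathbf R_x\|\le h_0/2$. Let $k_0=\lceil t_0/\gamma\rceil$. Up to this time the algorithm is an Euler scheme for (2.4).

Indeed, $\mathrm E\mathbf M_s=\mathbf R(\gamma s)+O(\gamma)$ for $s\le k_0$. By (3.5) and (2.3), w.h.p. every $h$-window $J=[s,s')\subset[0,k_0)$ therefore satisfies

$$\gamma\sum_{u\in J}\mathbf M_u=\gamma|J|\,\mathbf R(\gamma s)+O(h^2),\qquad \gamma\sum_{u\in J}\|\mathbf M_u\|=O(h).$$

Until the error $\epsilon_s=\|\mathbf W_s-\mathbf W(\gamma s)\|$ first exceeds 1, the iterates move by $O(h)$ within a window, and so

$$\mathbf W_{s'}=\mathbf W_s+\gamma|J|\,\phi(\mathbf W_s,\mathbf R(\gamma s))+O(h^2).$$

The mean trajectory satisfies the same relation, whence $\epsilon_{s'}\le(1+Ch)\epsilon_s+Ch^2$. Since $O(1/h)$ windows cover $[0,k_0)$, the error remains $O(h)$ and never reaches 1. Thus $\|z_{k_0}\|\le1/8$ w.h.p.

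After time $k_0$ we use the fixed window size $h_0$. We have $\|\mathrm E\mathbf M_s-\mathbf R_x\|\le h_0/2$ for $s\ge k_0$, and $[k_0,k)$ contains at most $k/\gamma$ windows of this size. So $h_0$-regularity fails on $[k_0,k)$ with probability at most $Ck\gamma^{-1}\exp(-ch_0^{3\theta}\gamma^{-\theta})$. This tends to 0 under (3.2) if $c_2$ is small. Lemma 3(a) then gives, w.h.p.,

$$\|z_s\|\le1/4\qquad\text{for all } k_0\le s\le k. \tag{3.6}$$

#### 3.3.2 Linear representation of the error

Put $\delta=\min(\lambda_r-\lambda_{r+1},\alpha)$, $c_1=4/\delta$ and $L=\lceil(\delta\gamma)^{-1}\log(1/\gamma)\rceil$. Then $k-2L\ge L\ge k_0$. The entries of $(\mathbf I-\gamma\mathcal D)^L$ are at most $\gamma$, and $\mathrm E\mathbf M_s-\mathbf R_x=O(\gamma)$ for $s\ge L$. Hence $(\mathbf M_s)$ is w.h.p. $h$-regular on $[k-2L,k)$.

By (3.6), Lemma 3(a) applies from time $k-2L$ and gives $\|z_{k-L}\|\le(C_0+1)h$. Lemma 3(b) then applies from time $k-L$ and gives, w.h.p.,

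$$z_k=\gamma\sum_{0\le l<L}(\mathbf I-\gamma\mathcal D)^l g(0,\mathbf M_{k-1-l})+O(h^2).$$

Centering the matrices $\mathbf M_s$ changes this expression by $O(\gamma)$, because $g(0,\mathbf R_x)=0$. Adding the centered terms with $L\le l<k$ changes it by a quantity of expected norm $O(\gamma)$. Therefore

$$z_k=\gamma\sum_{0\le l<k}(\mathbf I-\gamma\mathcal D)^l g(0,\mathbf M_{k-1-l}-\mathrm E\mathbf M_{k-1-l})+o_P(\sqrt\gamma). \tag{3.7}$$

If $\mathbf P_0=\mathbf P_*$, $\mathbf R_0=\mathbf R_x$ and $k$ is below the lower bound in (3.2), then (3.7) follows directly from Lemma 3(b) on $[0,k)$, with $z_0=0$.

By (2.7) and (2.2), equation (3.7) says that $\mathbf F_k=o_P(\sqrt\gamma)$ and $\gamma^{-1/2}(\mathbf T_k)_{ji}=Y_{ij}+o_P(1)$, where

$$Y_{ij}=\sqrt\gamma\sum_{0\le l<k}w_{ij}(l)\,x_{k-1-l,i}\,x_{k-1-l,j},\qquad w_{ij}(l)=\sum_{q=0}^l a_q(1-\gamma d_{ij})^{l-q}. \tag{3.8}$$

#### 3.3.3 Computation of the covariance

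The $Y_{ij}$ have zero mean. The weights satisfy $0\le w_{ij}(l)\le C(1+\gamma l)e^{-\delta\gamma l}$. Uniformly for bounded $\gamma l$, we have $w_{ij}(l)=\psi_{ij}(\gamma l)+o(1)$, where

$$\psi_{ij}(t)=e^{-d_{ij}t}\quad\text{(SNL)},\qquad \psi_{ij}(t)=\int_0^t\alpha e^{-\alpha u}e^{-d_{ij}(t-u)}\,du\quad\text{(smoothed)}.$$

Let $\kappa_p$ be the $p$th term of the absolutely convergent series (3.1). The formula for Gaussian fourth moments gives

$$\mathrm E(Y_{ij}Y_{i'j'})=\sum_p\kappa_p\ \gamma\!\!\sum_{l:\ 0\le l,\,l+p<k}\!\!w_{ij}(l)\,w_{i'j'}(l+p)\ \longrightarrow\ \Gamma_{ij,i'j'}\int_0^\infty\psi_{ij}\psi_{i'j'}\,dt.$$

The limit holds by dominated convergence: the inner Riemann sums are uniformly bounded, and each tends to the integral since $\gamma k\to\infty$.

For the SNL algorithm the integral equals $1/(d_{ij}+d_{i'j'})$. For the smoothed algorithm,

$$\dot\psi_{ij}=-d_{ij}\psi_{ij}+\alpha e^{-\alpha t},\qquad\psi_{ij}(0)=0,\qquad\int_0^\infty\alpha e^{-\alpha t}\psi_{ij}\,dt=\frac{\alpha_{ij}}2.$$

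Integrating the derivative of $\psi_{ij}\psi_{i'j'}$ over $[0,\infty)$ yields

$$(d_{ij}+d_{i'j'})\int_0^\infty\psi_{ij}\psi_{i'j'}\,dt=\frac{\alpha_{ij}+\alpha_{i'j'}}2.$$

In both cases the limiting covariance is (3.4). Lemma 2(b) applies to every linear combination of the $Y_{ij}$, so $(Y_{ij})$ converges in distribution to $(Z_{ij})$. In particular $z_k=O_P(\sqrt\gamma)$, and (2.6) gives (3.3). The theorem is proved. ∎

### 3.4 Analysis of the results

For independent patterns, $\Gamma_{ij,i'j'}=\lambda_i\lambda_j1_{(i,j)=(i',j')}$. The limiting covariance of $\gamma^{-1/2}\mathrm{Vec}(\mathbf P_k-\mathbf P_*)$ is then

$$\mathbf C_P=\sum_{i\le r<j}\frac{\alpha_{ij}\lambda_i\lambda_j}{2(\lambda_i-\lambda_j)}(\mathbf v_i\otimes\mathbf v_j+\mathbf v_j\otimes\mathbf v_i)(\mathbf v_i\otimes\mathbf v_j+\mathbf v_j\otimes\mathbf v_i)^T.$$

This is [2, (3.29)] for the SNL algorithm and [2, (3.43)] for the smoothed algorithm.

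For correlated patterns, the nonzero coordinates of the limit in the basis used in [2] are $\sqrt2Z_{ij}$, and (3.4) with $\alpha_{ij}=1$ gives [2, (4.7)]. The smoothed correlated case, which is not written out there, is also contained in (3.4).

The mean square norm of the limit is $\sum_{i\le r<j}\alpha_{ij}\Gamma_{ij,ij}/d_{ij}$, which is the coefficient of $\gamma$ in [2, (3.47) and (4.9)]. Identifying it with the normalized mean square error of $\mathbf P_k$ requires convergence of moments. That is a separate assumption in [2], and we do not assert it.

Finally, the upper bound on $k$ served only to obtain $\|z_{k-2L}\|\le1/4$ w.h.p. If this localization is granted, as in the stationary situation supposed in [2], the proof needs no upper bound on $k$.

## 4 Domain of validity

In [2] the relation between $k$ and $\gamma$ is left unspecified. Without a stability hypothesis some relation is necessary, because rare large patterns can make the algorithm diverge. Consider the SNL algorithm with $r=1$, independent patterns and $\lambda_n>0$. We claim that

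$$\sum_{k\ge0}\Pr(\|\mathbf P_k-\mathbf P_*\|\le1/2)\le e^{C/\gamma}. \tag{4.1}$$

Let $\rho$ be the norm of the current weight vector. Let $\zeta$ and $\zeta'$ be the components of the new pattern along this vector and along an orthogonal direction. The corresponding components of the next weight vector are $\rho(1-\gamma\zeta^2(\rho^2-1))$ and $\gamma\rho\zeta\zeta'$.

If $\|\mathbf P_k-\mathbf P_*\|\le1/2$, then $\rho^2\ge1/2$. The next norm is then at least 2 when $|\zeta|,|\zeta'|\ge2/\sqrt\gamma$, which has probability at least $e^{-C/\gamma}$. If $\rho\ge2^q$ with $q\ge1$, the norm at least doubles when $|\zeta|\ge2^{1-q}/\sqrt\gamma$. Since $\Pr(|\zeta|\ge u)\ge e^{-C(u+u^2)}$, this has probability at least $\exp(-C2^{-q}/\gamma)$.

Multiplying these conditional probabilities, each visit to $\{\|\mathbf P-\mathbf P_*\|\le1/2\}$ is the last one with probability at least $e^{-C/\gamma}$. The events "the last visit occurs at time $k$" are disjoint, and (4.1) follows.

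Hence (3.3) fails if $k\to\infty$ is taken first. With $C$ as in (4.1), it already fails for some $k(\gamma)$ between $e^{2C/\gamma}$ and $2e^{2C/\gamma}$. For $\theta=1$, the upper bound in (3.2) is thus optimal up to the value of $c_2$.

## 5 Conclusion

We have derived the asymptotic distributions of Delmas and Cardoso from a change of variables, a summation by parts and the diagonalization of a Gaussian quadratic form. These replace the general Gaussian approximation theorem, the perturbation analysis of the fixed-rank manifold and the separate Lyapunov equations. Smoothing changes only the weights in (3.8), and correlation changes only the factor (3.1).

## Appendix

**Proof of lemma 1** Put $\mathbf S=\mathbf W^T\mathbf M\mathbf W$ and $\boldsymbol\Delta=\mathbf W^T\mathbf W-\mathbf I$. Along $\dot{\mathbf W}=\mathbf M\mathbf W-\mathbf W\mathbf S$ we have

$$\dot{\mathbf A}=\mathbf N\mathbf A-\mathbf A\mathbf S,\qquad \dot{\mathbf B}=(\mathbf M_{21}+\mathbf M_{22}\mathbf T)\mathbf A-\mathbf B\mathbf S,\qquad \dot{\boldsymbol\Delta}=-\mathbf S\boldsymbol\Delta-\boldsymbol\Delta\mathbf S.$$

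The derivative of $\mathbf A^{-1}$ is therefore $\mathbf S\mathbf A^{-1}-\mathbf A^{-1}\mathbf N$. When we differentiate $\mathbf B\mathbf A^{-1}$ and $\mathbf A^{-T}\boldsymbol\Delta\mathbf A^{-1}$, all terms containing $\mathbf S$ cancel, leaving (a).

In (b), $\mathbf R(t)$ is positive semidefinite, so $\frac d{dt}\|\boldsymbol\Delta\|^2=-4\,\mathrm{Tr}(\boldsymbol\Delta\mathbf S\boldsymbol\Delta)\le0$ and the solution of (2.4) exists for all $t\ge0$. Since $\mathbf R(t)$ is diagonal, (a) gives $\dot z=-\mathcal D(t)z$ while $\mathbf A$ is invertible, with $\mathcal D(t)$ diagonal and tending to $\mathcal D$. Thus $z$ stays bounded, and so does $(\mathbf A\mathbf A^T)^{-1}$ by (2.5). Hence $\mathbf A$ never becomes singular, $z\to0$, and $\mathbf P\to\mathbf P_*$ by (2.6). ∎

**Proof of lemma 2** Consider a finite sum $Q=\sum_s\mathbf x_s^T\mathbf H_s\mathbf x_s$ with $\mathbf H_s$ symmetric and $\|\mathbf H_s\|\le b_s$. Stack the vectors $\sqrt{b_s}\,\mathbf x_s$ into a Gaussian vector $\mathbf y$. Its covariance $\boldsymbol\Sigma$ has blocks $\sqrt{b_sb_t}\,\mathbf K_{s-t}$, and $Q=\mathbf y^T\mathbf H\mathbf y$ with $\mathbf H$ of operator norm at most 1.

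Let $\sigma_q$ be the eigenvalues of $\boldsymbol\Sigma^{1/2}\mathbf H\boldsymbol\Sigma^{1/2}$, and let $\sigma=\max_q|\sigma_q|$. Then $Q-\mathrm EQ$ has the law of $\sum_q\sigma_q(\xi_q^2-1)$, with $\xi_q$ independent standard Gaussian variables. The operator norm of $\boldsymbol\Sigma$ is at most its largest row sum of block norms, so

$$\sum_q\sigma_q^2\le\|\boldsymbol\Sigma\|^2\le C\sum_sb_s^2,\qquad \sigma\le\max_s\sum_t\sqrt{b_sb_t}\,\|\mathbf K_{s-t}\|. \tag{A.1}$$

For complex $u$ with $|u|\sigma\le1/4$,

$$\log\mathrm Ee^{u(Q-\mathrm EQ)}=\sum_q\Big[-u\sigma_q-\tfrac12\log(1-2u\sigma_q)\Big]=\tfrac12u^2\,\mathrm{Var}(Q)\,\big(1+O(|u|\sigma)\big). \tag{A.2}$$

(a) By (2.2), the matrix in (3.5) equals $\sum_sb_s(\mathbf x_s\mathbf x_s^T-\mathbf R_x)$ with $0\le b_s\le\gamma$ and $\sum_sb_s\le h$. Each entry is thus of the form $Q-\mathrm EQ$, with $\sum_q\sigma_q^2\le C\gamma h$. For $u>0$ with $u\sigma\le1/4$, Markov's inequality and (A.2) give

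$$\Pr\big(|Q-\mathrm EQ|>h^2/(2n)\big)\le2\exp\big(Cu^2\gamma h-uh^2/(2n)\big).$$

In general $\sigma\le C\sqrt{\gamma h}$, and we take $u=c/\sqrt{\gamma h}$. If $\theta=1$, then $\sigma\le C\gamma$ by (A.1), and we take $u=ch/\gamma$. With $c$ small, a union bound over the $n^2$ entries proves (a).

(b) By (A.1) and the Cauchy–Schwarz inequality, for every fixed $m$,

$$\sigma\le C\sqrt\gamma\sum_pe^{-c\gamma|p|/2}\|\mathbf K_p\|\le C\sqrt\gamma\sum_{|p|\le m}\|\mathbf K_p\|+C\Big(\sum_{|p|>m}\|\mathbf K_p\|^2\Big)^{1/2}.$$

Hence $\sigma\to0$, and (A.2) with imaginary $u$ gives convergence of the characteristic functions. ∎

**Proof of lemma 3** Shift time so that $a=0$. We use the following fact twice: if a sequence $(e_s)$ has sums of norm at most $\eta$ over all $h$-windows in $[0,k)$, then

$$\sum_{0\le s<k}(\mathbf I-\gamma\mathcal D)^{k-1-s}e_s=O(\eta/h). \tag{A.3}$$

To see this, consider one coordinate, on which $\mathcal D$ acts as a number $d>0$, and put $e_s=0$ for $s<0$. The partial sums $U_l=e_{k-1}+\dots+e_{k-l}$ satisfy $|U_l|\le\eta(1+2\gamma l/h)$. Summation by parts gives

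$$\Big|\sum_{l\ge1}(1-\gamma d)^{l-1}e_{k-l}\Big|=\Big|\sum_{l\ge1}\gamma d(1-\gamma d)^{l-1}U_l\Big|\le\eta\Big(1+\frac2{dh}\Big).$$

(a) Regularity, (2.3) and $\gamma\le h^2$ imply $\gamma\|\mathbf M_s\|=O(h^2)$, and $\gamma\sum_{s\in J}\|\mathbf M_s\|=O(h)$ on every window $J$.

We argue by induction on $k$. If (a) holds for all $s<k$, then $\|z_s\|\le1/2$ for these $s$. The set $\{\mathbf W:\|z(\mathbf W)\|\le1/2\}$ is a compact subset of $\{\det\mathbf A\ne0\}$, since (2.5) confines the spectrum of $\mathbf A\mathbf A^T$ to $[1/2,2]$ and $\mathbf B=\mathbf T\mathbf A$. The steps of (2.1) from this set are $O(h^2)$. So for small $h_0$ the value $z_k$ is defined, and Taylor's formula with Lemma 1(a) gives

$$z_{s+1}=z_s+\gamma g(z_s,\mathbf M_s)+O(\gamma^2\|\mathbf M_s\|^2),\qquad s<k. \tag{A.4}$$

By (2.7), this reads

$$z_{s+1}=(\mathbf I-\gamma\mathcal D)z_s+e_s,\qquad e_s=\gamma g(z_s,\mathbf M_s-\mathbf R_x)+O(\gamma^2\|\mathbf M_s\|^2).$$

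Let $J\subset[0,k)$ be a window with first element $t$, and let $\omega=\max_{s\in J}\|z_s-z_t\|$. Replacing $z_s$ by $z_t$ in $e_s$ gives

$$\sum_{s\in J}e_s=g\Big(z_t,\ \gamma\sum_{s\in J}(\mathbf M_s-\mathbf R_x)\Big)+O(h\omega+h^3). \tag{A.5}$$

By (A.4), $\omega=O(h)$, so the sum (A.5) is $O(h^2)$. Then (A.3) gives $\|z_k-(\mathbf I-\gamma\mathcal D)^kz_0\|\le C_0h$, with $C_0$ independent of $k$ and $h$. Choosing $h_0\le1/(8C_0)$ closes the induction.

(b) Now (a) gives $z_s=O(h)$ throughout. Within a window, $z_s-z_t=\sum_{t\le u<s}(e_u-\gamma\mathcal Dz_u)=O(h^2)$, so $\omega=O(h^2)$. Replacing $z_t$ by $0$ in (A.5) costs $O(h\cdot h^2)$. Since $g(0,\mathbf R_x)=0$, the sequence $e_s-\gamma g(0,\mathbf M_s)$ therefore has window sums $O(h^3)$. Applying (A.3) to this sequence proves (b). ∎

## References

[1] E. Oja, "Neural networks, principal components and subspaces," *International Journal of Neural Systems*, vol. 1, no. 1, pp. 61-68, 1989.

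[2] J.P. Delmas, J.F. Cardoso, "Asymptotic distributions associated to Oja's learning equation for neural networks," *IEEE Trans. on Neural Networks*, vol. 9, 1998. Equation numbers refer to the accepted manuscript.

[3] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[4] H.J. Kushner, H. Huang, "Asymptotic properties of stochastic approximations with constant coefficients," *SIAM J. Control and Optimization*, vol. 19, 1981.

[5] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S.T. Maguluri, "Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[6] C.J. Li, M. Wang, H. Liu, T. Zhang, "Diffusion approximations for online principal component estimation and global convergence," arXiv:1808.09645, 2018.

[7] M. Chen, L. Yang, M. Wang, T. Zhao, "Dimensionality reduction for stationary time series via stochastic nonconvex optimization," arXiv:1803.02312, 2018.

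[8] R. Lunde, P. Sarkar, R. Ward, "Bootstrapping the error of Oja's algorithm," arXiv:2106.14857, 2021.

[9] H. Xu, H. Li, "Inference and uncertainty quantification for streaming $r$-PCA," arXiv:2608.18374, 2026.

[10] W.Y. Yan, U. Helmke, J.B. Moore, "Global analysis of Oja's flow for neural networks," *IEEE Trans. on Neural Networks*, vol. 5, no. 5, pp. 674-683, 1994.

[11] H.J. Kushner, D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[12] D. Ruppert, "Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes with dependent noise," *Annals of Probability*, vol. 10, no. 1, pp. 178-187, 1982.

[13] D.L. Hanson, F.T. Wright, "A bound on tail probabilities for quadratic forms in independent random variables," *Annals of Mathematical Statistics*, vol. 42, pp. 1079-1083, 1971.

[14] P. Breuer, P. Major, "Central limit theorems for non-linear functionals of Gaussian fields," *Journal of Multivariate Analysis*, vol. 13, pp. 425-441, 1983.
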